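# Which Variables Need a Step Bound in Successive Linear Programming?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhang's successive linear programming (SLP) method exempts from its shrinking step bound the variables that enter linearly with constant coefficients. We determine how far this exemption extends. Call a continuously differentiable function safe if it is concave in the exempt variables and its gradient in the other variables is constant along every segment of exempt variables on which it is affine. On a bounded level set, the method reaches a stationary point or has a stationary limit point if the objective, the inequality constraints, and both signs of the equality constraints are safe. Conversely, every unsafe function makes the method fail from some starting point, once an affine term and linear constraints are added. For equality constraints, Zhang's form is therefore the only admissible one.

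In particular, bilinear terms are unsafe. With customary parameters, the method can converge to the worst pool quality in a small pooling problem. For nondegenerate, separately constrained problems that have one bounded variable and are affine in the others, failure has measure zero if the step bound is cut by a factor greater than 2, and this threshold is sharp. With two bounded variables, every parameter choice fails on an open set of bilinear problems and starting points. Finally, for problems affine in the exempt variables on a polytope, a modified subproblem and ratio test restore convergence without bounding those variables.

## KEY WORDS

Successive linear programming; exact penalty function; partial trust region; bilinear programming; pooling problem; stationary points; convergence

## §1 Introduction

We consider the nonlinear program

$$\begin{aligned}\min\ &F(z)\\ \text{s.t. }&G_i(z)=0,\quad i=1,\dots,p,\\ &G_i(z)\le 0,\quad i=p+1,\dots,h,\\ &z\in\Omega'\triangleq\{z:Az\le c\},\end{aligned}\tag{1.1}$$

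where $z=(y,x)\in R^n\times R^m$, and $F$ and the $G_i$ are continuously differentiable on $R^{n+m}$. Scalar products are written by juxtaposition, and $\|\cdot\|$ is the maximum norm.

SLP, introduced by Griffith and Stewart [1], linearizes these functions and solves the resulting linear program within a step bound. Zhang [2] proved convergence of an exact penalty version (see also [3]) when every problem function has the form

$$g(y)+qx,\qquad q\text{ constant}.\tag{1.2}$$

In his algorithm the adjustable step bound applies to $y$ alone, while steps in $x$ have only a fixed, large bound. We call $y$ the *bounded* variables and $x$ the *exempt* variables, and ask: for which functions is this exemption legitimate?

The question matters because many variables are linear in a weaker sense than (1.2). In pooling and refinery models [4], [5], [6], the flows are linear once the qualities are fixed. In optimal control, Bonalli, Lew and Pavone [7] omit the trust region on the controls because these enter the nonconvex terms linearly. Their convergence theorem assumes either that the controls converge strongly or that the cost has a strongly convex control term, which is kept in the subproblem. A linear subproblem has no such term.

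Other earlier results also leave the question open. The general convergence theory of Byrd, Gould, Nocedal and Waltz [8] and the $O(\varepsilon^{-2})$ bound of Cartis, Gould and Toint [9] control the step in all variables. The convex-concave procedure [10] needs no trust region, but it linearizes only jointly concave terms. Yuan [11] showed that a trust-region method can have some nonstationary limit points. In the failures found here, no limit point is stationary.

In §2 we define safe functions and estimate their linearization error. In §3 we recall the algorithm. In §4 we prove that safety is the exact condition for exemption. In §5 we study how the method fails on problems that are affine in $x$, and in §6 we repair it for these problems.

## §2 Some Results on the Linearization Error

For weights $\omega_i>0$, let

$$P(z)\triangleq F(z)+\sum_{i\le p}\omega_i|G_i(z)|+\sum_{i>p}\omega_i\max(0,G_i(z)).$$

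For $d=(d_y,d_x)$, let $R(z,d)$ be the same expression with every function $\varphi$ replaced by $\varphi(z)+\nabla\varphi(z)d$. Then $R(z,\cdot)$ is convex and $R(z,0)=P(z)$. Set

$$\chi(z)\triangleq\max\{P(z)-R(z,d):\ \|d\|\le1,\ z+d\in\Omega'\}.$$

A point $z\in\Omega'$ is *stationary* if $\chi(z)=0$. This is equivalent to the generalized gradient condition in [2].

**Proposition 2.1** For $z\in\Omega'$ and $0<\theta\le1$, there is a $d$ with $\|d\|\le\theta$, $z+d\in\Omega'$ and $P(z)-R(z,d)\ge\theta\chi(z)$. Moreover, $\chi$ is lower semicontinuous on $\Omega'$.

**Proof**

For the first claim, multiply a maximizer by $\theta$ and use convexity. For the second, let $\bar d$ attain $\chi(\bar z)$ and fix $\theta<1$. When $z\in\Omega'$ is near $\bar z$, the step $\theta(\bar z+\bar d-z)$ is admissible in the definition of $\chi(z)$. Hence

$$\chi(z)\ge\theta\,[P(z)-R(z,\bar z+\bar d-z)],$$

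and the right side tends to $\theta\chi(\bar z)$ as $z\to\bar z$. ∎

Write $E_\varphi(z,d)\triangleq\varphi(z+d)-\varphi(z)-\nabla\varphi(z)d$. Then

$$P(z+d)-R(z,d)\le E_F+\sum_{i\le p}\omega_i|E_{G_i}|+\sum_{i>p}\omega_i\max(0,E_{G_i}).\tag{2.1}$$

Expanding in $y$ at the point $(y,x+d_x)$ gives, uniformly on bounded sets,

$$\begin{aligned}E_\varphi(z,d)={}&[\varphi(y,x+d_x)-\varphi(z)-\nabla_x\varphi(z)d_x]\\&+[\nabla_y\varphi(y,x+d_x)-\nabla_y\varphi(z)]\,d_y+o(\|d_y\|).\end{aligned}\tag{2.2}$$

We call a continuously differentiable function $\varphi$ **safe** if, for every $y$,

- **(S1)** $\varphi(y,\cdot)$ is concave;
- **(S2)** whenever $\varphi(y,\cdot)$ is affine on a segment $[x,x']$, we have $\nabla_y\varphi(y,x)=\nabla_y\varphi(y,x')$.

For example, $g(y)+\psi(x)$ is safe if $\psi$ is concave. Every function that is strictly concave in $x$ is safe, however $x$ and $y$ are coupled. Thus $xy-\varepsilon x^2$ is safe for every $\varepsilon>0$, but $xy$ is not.

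**Proposition 2.2** Both $\varphi$ and $-\varphi$ are safe if and only if $\varphi$ has the form (1.2).

**Proof**

If both are safe, (S1) gives $\varphi=g(y)+q(y)x$. By (S2), $\nabla_y\varphi$ does not depend on $x$, so $q$ is constant. The converse is immediate. ∎

**Proposition 2.3** Let $\varphi$ be safe, let $z^{(k)}$ and $d^{(k)}$ be bounded sequences, and let $\|d_y^{(k)}\|\le\alpha_k$, where $0<\alpha_k\to0$. Then

$$\limsup_{k\to\infty}E_\varphi(z^{(k)},d^{(k)})/\alpha_k\le0 .$$

**Proof**

It suffices to consider subsequences with $z^{(k)}\to(\bar y,\bar x)$ and $x^{(k)}+d_x^{(k)}\to x'$. By (S1), the first bracket in (2.2) is nonpositive. If its limit is negative, then $E_\varphi<0$ eventually. If its limit is zero, the concave function $\varphi(\bar y,\cdot)$ agrees at $x'$ with its tangent at $\bar x$, so it is affine on $[\bar x,x']$. By (S2), the second bracket then tends to zero, and $E_\varphi\le o(\alpha_k)$. ∎

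## §3 Successive Linear Programming Algorithm

The algorithm of [2] has parameters $0<\rho_1<\rho_2<1$, $\gamma>1$ and $M>0$.

**SLP Algorithm**

1° Take $z^{(1)}\in\Omega'$ and $\alpha_1>0$, and put $k=1$.

2° Let $d^{(k)}$ be any solution of the linear subproblem

$$\min R(z^{(k)},d)\quad\text{s.t.}\quad\|d_y\|\le\alpha_k,\quad\|d_x\|\le M,\quad z^{(k)}+d\in\Omega'.\tag{3.1}$$

3° Compute

$$\Delta R_k=P(z^{(k)})-R(z^{(k)},d^{(k)}),\qquad\Delta P_k=P(z^{(k)})-P(z^{(k)}+d^{(k)}).$$

Stop if $\Delta R_k=0$. Otherwise put $\sigma_k=\Delta P_k/\Delta R_k$.

4° If $\sigma_k>0$, accept the step: $z^{(k+1)}=z^{(k)}+d^{(k)}$. Otherwise reject it: $z^{(k+1)}=z^{(k)}$. Put

$$\alpha_{k+1}=\begin{cases}\alpha_k/\gamma,&\sigma_k<\rho_1,\\ \alpha_k,&\rho_1\le\sigma_k\le\rho_2,\\ \gamma\alpha_k,&\sigma_k>\rho_2.\end{cases}$$

Increase $k$ and go to 2°.

Throughout, the level set $\{z\in\Omega':P(z)\le P(z^{(1)})\}$ is assumed bounded. This holds in all our examples.

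By convexity of $R(z,\cdot)$, the algorithm stops exactly when its iterate is stationary. We say that a run **fails** if it is infinite and has no stationary limit point. Zhang's theorem states that no run fails when all functions have the form (1.2).

## §4 Convergence

The first lemma uses a summation argument that is standard in trust-region theory [12].

**Lemma 4.1** If a run fails, then $\sum_k\alpha_k<\infty$, and there is an $\varepsilon>0$ such that $\Delta R_k\ge\varepsilon\alpha_k$ for all large $k$. In particular, $y^{(k)}$ converges and $\sigma_k<\rho_1$ infinitely often.

**Proof**

No iterate and no limit point is stationary. By compactness and Proposition 2.1, $\varepsilon\triangleq\inf_k\chi(z^{(k)})$ is positive, and

$$\Delta R_k\ge\varepsilon\min(\alpha_k,M,1).$$

Let $S=\{k:\sigma_k\ge\rho_1\}$. The values $P(z^{(k)})$ are nonincreasing and bounded below, and they drop by at least $\rho_1\Delta R_k$ for $k\in S$. Hence $\sum_{k\in S}\alpha_k<\infty$. Step 4° gives

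$$\sum_{k\le N}\alpha_k\le\alpha_1+\gamma\sum_{k\in S}\alpha_k+\frac1\gamma\sum_{k\le N}\alpha_k .$$

Thus the whole series converges, and the other claims follow. ∎

**Theorem 4.2** Suppose that $F$ and the $G_i$ with $i>p$ are safe, and that the $G_i$ with $i\le p$ have the form (1.2). Then no run fails.

**Proof**

In a failing run, $\alpha_k\to0$. By (2.1) and Propositions 2.2 and 2.3,

$$\Delta R_k-\Delta P_k\le o(\alpha_k).$$

Since $\Delta R_k\ge\varepsilon\alpha_k$, we get $\liminf\sigma_k\ge1$, contrary to Lemma 4.1. ∎

We now show that no further function can be admitted in any of the three positions.

**Theorem 4.3** Let $\varphi$ be continuously differentiable and not safe. Fix any $\rho_1,\rho_2,\gamma,M$ and a penalty weight $\omega>1$. There are an affine function $\ell$ and a polytope $Q$ such that, with $\psi=\varphi+\ell$, each of the problems

$$\begin{aligned}&\text{(a)}\quad\min\psi(z)\quad\text{s.t. }z\in Q,\\&\text{(b)}\quad\min t\quad\text{s.t. }\psi(z)-t\le0,\ z\in Q,\\&\text{(c)}\quad\min t\quad\text{s.t. }\psi(z)-t=0,\ z\in Q\end{aligned}$$

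has a failing run in which every subproblem has a unique solution. Here $t$ is one more exempt variable.

**Proof**

In (b) and (c), the unique best new value of $t$ for a given step $d$ in $z$ is $\psi(z)+\nabla\psi(z)d$. Provided this changes $t$ by at most $M$, all three subproblems select the same $d$. If $E_\psi(z,d)\ge0$, the penalty value at the trial point is

$$\psi(z+d)+W E_\psi(z,d),\tag{4.1}$$

where $W=0$ in (a) and $W=\omega-1$ in (b) and (c).

*Case 1: (S1) is violated.* For some $\bar y$, the derivative of $\varphi(\bar y,\cdot)$ along some segment increases between two points. By subdivision, these points can be taken arbitrarily close. The errors of linearizing at each point and evaluating at the other have a positive sum. We can therefore name the points $z^0,z^1$ so that

$$0<E\triangleq E_\varphi(z^0,z^1-z^0)\le M,\qquad\|z^1-z^0\|\le M.$$

Take $Q=[z^0,z^1]$, and choose $\ell$ so that $\psi(z^0)=0$ and $\nabla\psi(z^0)(z^1-z^0)=-E/2$. Start at $z^0$ with $t=0$, where $P=0$. Whatever the step bound, the trial point is $z^1$, and its penalty value is $E/2+WE>0$. Every step is rejected, and the run stays at a nonstationary point.

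*Case 2: (S1) holds and (S2) is violated.* There are $\bar y$, an index $j$, and a segment on which $\varphi(\bar y,\cdot)$ is affine but $\partial\varphi/\partial y_j$ is not constant. On this segment, the quotient

$$[\varphi(\bar y+se_j,x)-\varphi(\bar y,x)]/s$$

is concave in $x$ for $s>0$ and convex for $s<0$. Its limit $\partial\varphi/\partial y_j$ is therefore affine. Choose a subsegment $\{\bar x+r\xi:|r|\le2\}$ with $2\|\xi\|\le M$, oriented so that this derivative equals $\beta+\kappa r$ with $\kappa>0$. Put

$$Q=\{(\bar y+se_j,\ \bar x+r\xi):|s|\le1,\ |r|\le1\},$$

and choose $\ell$ to cancel $\varphi(\bar y,\bar x+r\xi)+\beta s$. In the coordinates $(s,r)$, as $s\to0$,

$$\psi=\kappa sr+o(s),\qquad\psi_s=\kappa r+o(1),\qquad\psi_r(s,\pm1)=\kappa s+o(s).\tag{4.2}$$

The first two estimates are uniform for $|r|\le2$. The third follows from the first, because concavity gives

$$\psi(s,r+1)-\psi(s,r)\le\psi_r(s,r)\le\psi(s,r)-\psi(s,r-1).$$

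Consider a point with $r=\operatorname{sgn}s$ and small $a=|s|>0$, and a step bound

$$\alpha=(\gamma+1)\gamma^{\nu}a,\qquad\nu\in\{-1,0,1\}.\tag{4.3}$$

By (4.2), the unique step is $d_s=-r\alpha$, $d_r=-2r$. The trial point again satisfies $r=\operatorname{sgn}s$, now with $|s|=\alpha-a$, and $E_\psi=2\kappa\alpha+o(a)$. By (4.1), its penalty value is

$$\kappa(\alpha-a+2W\alpha)+o(a).\tag{4.4}$$

Let $C=\kappa(1+2W(\gamma+1))$, and suppose that the current value is $Ca+o(a)$. This holds at the start if we take $t=\psi-2\kappa(\gamma+1)a$.

If $\nu\ge0$, then (4.4) is at least $Ca+\kappa(\gamma-1)a+o(a)$. The step is rejected, and $\nu$ decreases by one.

If $\nu=-1$, the trial point has $|s|=a/\gamma$ and value $Ca/\gamma+o(a)$, so it is accepted. Each of the three possible new step bounds has the form (4.3) with $a/\gamma$ in place of $a$.

Each remainder comes from a single evaluation of (4.4), so the remainders do not accumulate. Also $t=O(a)$, so its changes are less than $M$. If the initial $a$ is small enough, the pattern therefore continues forever. The limit points have $s=0$, $r=\pm1$ and $t=0$. They are not stationary, since $\psi_s=\pm\kappa$ there. ∎

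If $\varphi$ does not have the form (1.2), then by Proposition 2.2 part (c) applies to $\varphi$ or to $-\varphi$. Thus Zhang's form cannot be enlarged for equality constraints. For the objective and the inequalities, it can be enlarged exactly to the safe functions.

## §5 Conditionally Linear Problems

Call (1.1) *conditionally linear* if $F$ and all $G_i$ are affine in $x$ for each fixed $y$. For the rest of the paper we consider such problems. We assume that $\Omega'$ is bounded and that $M$ is at least its diameter, so the bound on $d_x$ plays no role.

The first bracket in (2.2) now vanishes. For some constant $K$ and all feasible steps with $\|d_y\|\le\alpha$,

$$|P(z+d)-R(z,d)|\le K\alpha\|d_x\|+o(\alpha).\tag{5.1}$$

For fixed $y$, minimizing $P(y,x)$ subject to $(y,x)\in\Omega'$ is a linear program, which we denote by $L(y)$. Its value $v(y)$ is continuous on its domain, because the slices of a polytope depend Lipschitz continuously on $y$ [13].

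**Proposition 5.1** If a run fails and $y^*=\lim y^{(k)}$, then $L(y^*)$ has more than one solution.

**Proof**

Take a subsequence with $\sigma_k<\rho_1$, $x^{(k)}\to\bar x$ and $x^{(k)}+d_x^{(k)}\to x'$. By Lemma 4.1 and (5.1),

$$(1-\rho_1)\varepsilon\alpha_k\le(1-\rho_1)\Delta R_k\le K\alpha_k\|d_x^{(k)}\|+o(\alpha_k).$$

Hence $x'\ne\bar x$ and $\Delta R_k\to0$. The model is exact when $d_y=0$, so $\Delta R_k\ge P(z^{(k)})-v(y^{(k)})$. Thus $\bar x$ solves $L(y^*)$. By (5.1), $\Delta P_k\to0$ as well, so $x'$ also solves it. ∎

Such ties occur whenever one optimal vertex replaces another as $y$ varies, and the algorithm can be attracted to them.

Consider a pool of fixed throughput 3, fed by two free sources of qualities $-1$ and $1$. The pool has quality $y$ and sends flows $x_1,x_2$ to two products. Product 1 must have quality at most $-2$, which is reached by buying $w_1$ units of an additive of quality $-3$. Product 2 must have quality at least $2$, which is reached by buying $w_2$ units of an additive of quality $3$. The problem is

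$$\begin{aligned}\min\ &w_1+w_2\\ \text{s.t. }&(2+y)x_1-w_1\le0,\qquad(2-y)x_2-w_2\le0,\\&x_1+x_2=3,\quad1\le x_j\le2,\quad0\le w_j\le7,\quad|y|\le1 .\end{aligned}\tag{5.2}$$

All four flows are exempt. For weights greater than 1, $v(y)=6-|y|$, so $y=0$ is the worst pool quality.

**Proposition 5.2** Let $\gamma=2$, $\rho_1=1/4$, $\rho_2=3/4$ and $\omega_1=\omega_2=\omega\ge3$. Start (5.2) with

$$(x_1,x_2)=(2,1),\qquad w=0,\qquad 0<y^{(1)}<\alpha_1\le1/5.$$

If $y^{(1)}/\alpha_1$ is not a dyadic rational, then the run fails and $y^{(k)}\to0$.

**Proof**

The iterates described below have $|y|\le1/5$ and $\alpha\le2/5$, so the bounds on $y$ and $w$ are inactive at every trial point. Put $r=x_1-x_2$. The subproblem makes both linearized constraints active and minimizes $6+yr'+rd_y$, where $r'$ is the new value of $r$.

Suppose $r=\operatorname{sgn}y$ and $u\triangleq|y|/\alpha\in(0,1)$. Then $r'=-r$ and $d_y=-r\alpha$. The trial point has the same sign property, has $|y|=(1-u)\alpha$, and violates each nonlinear constraint by $\alpha$. If the current point violates each by $\beta$, then

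$$\sigma=\frac{2u-1+W(\beta/\alpha-1)}{2u+1+W\beta/\alpha},\qquad W=2(\omega-1)\ge4.\tag{5.3}$$

In the first iteration, $\Delta R_1\ge6(\omega-1)$ and $\Delta R_1-\Delta P_1=2\omega\alpha_1$, so $\sigma_1\ge9/10$. In the second, $\beta=\alpha/2$, and (5.3) shows that the step is rejected. We then have $\beta=\alpha=\alpha_1$ and $u=1-y^{(1)}/\alpha_1$. From here on, two kinds of iteration alternate.

If $\beta=\alpha$, then $\sigma<1/7$, and the step is accepted exactly when $u>1/2$. The step bound is halved, $u$ becomes $2\min(u,1-u)$, and afterwards $\beta=2\alpha$.

If $\beta=2\alpha$, then $1/3\le\sigma<1/2$. The step is accepted, the bound is kept, $u$ becomes $1-u$, and afterwards $\beta=\alpha$.

Both maps preserve the nondyadic points of $(0,1)$. Hence $\alpha$, $\beta$ and $y$ tend to zero. The limit points have $y=0$ and $r=\pm1$. There the model $6+rd_y$ can be decreased, so they are not stationary. ∎

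The factor $\gamma=2$ is critical for this mechanism. Let $n=1$. By shifting $x$, writing $G_i=S_i^+-S_i^-$ and adding slacks, put $L(y)$ in the standard form

$$\min\ c_0(y)+c_1(y)\xi\quad\text{s.t.}\quad B(y)\xi=b(y),\quad\xi\ge0 .$$

Call $y^*$ a **regular switch** if the following three conditions hold:

- $L(y^*)$ has several solutions.
- Each optimal basic solution of $L(y^*)$ is nondegenerate, that is, its positive components index a square nonsingular basis.
- $L(y)$ has exactly one solution for every other $y$ near $y^*$.

For $\gamma>2$, define

$$\mathcal C_0=[0,1],\qquad\mathcal C_{j+1}=(\mathcal C_j/\gamma)\cup(1-\mathcal C_j/\gamma),\qquad\mathcal C=\bigcap_j\mathcal C_j .$$

The set $\mathcal C_j$ has measure $(2/\gamma)^j$, so $\mathcal C$ is a Cantor set of measure zero.

**Theorem 5.3** Let $n=1$ and $\gamma>2$. If a run fails and $y^*=\lim y^{(k)}$ is a regular switch, then

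$$u_k\triangleq|y^{(k)}-y^*|/\alpha_k\in\mathcal C\quad\text{for infinitely many }k .$$

**Proof**

We first describe the subproblems near $y^*$. Let $B$ have $N$ rows. For nearby $y\ne y^*$, the solution of $L(y)$ is basic, so it has at most $N$ positive components. Any limit of these solutions as $y\to y^*$ solves $L(y^*)$, so its support contains an optimal basis of $L(y^*)$. Hence, for $y$ close to $y^*$, the support of the solution is exactly such a basis.

A unique nondegenerate solution has positive reduced costs, so this basis is locally constant in $y$. There is therefore one basis $J^+$ to the right of $y^*$ and one basis $J^-$ to the left. Let $x^\pm$ be their solutions at $y^*$, and let $\pi^\pm(y)$ be their dual vectors. By nondegeneracy, both dual vectors tend to the unique dual solution $\pi^*$ of $L(y^*)$.

The subproblem at $z$ is obtained from $L(y)$ by adding $F_y(z)d_y$ to the objective and subtracting $s(z)d_y$ from the right side. Here $s(z)$ lists the $y$-derivatives of the rows at $z$. Suppose that $y$ is near $y^*$ on the side $\pm$ and that $\alpha$ is small. For every $|d_y|\le\alpha$, the basis $J^\pm$ stays feasible and its reduced costs are unchanged. The new $x$ is therefore $x^\pm+o(1)$, and $d_y$ minimizes

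$$v(y)+[F_y(z)-\pi^\pm(y)s(z)]\,d_y.\tag{5.4}$$

Put $\mu^\pm=F_y(y^*,x^\pm)-\pi^*s(y^*,x^\pm)$. This is the derivative at $y^*$ of the cost of the basis $J^\pm$. Both bases are feasible near $y^*$, their costs agree at $y^*$, and $J^+$ is optimal on the right. Hence $\mu^+\le\mu^-$. By (5.4) at $y^*$, the point $(y^*,x^\pm)$ is stationary if $\mu^\pm=0$.

Now consider the run. Since $0\in\mathcal C$, we may assume that $y^{(k)}\ne y^*$ for all large $k$. Infinitely many steps are then accepted. Label each late iterate $+$ or $-$ according to the side from which the last accepted step started. Its $x$-part is $x^{\text{label}}+o(1)$.

Call an iterate *matched* if it lies on the side given by its label. At matched iterates $d_x=o(1)$, so $\sigma_k\to1$ along them, by (5.1) and Lemma 4.1. Since $\alpha_k\to0$, the iterates cannot all be matched from some point on. They must therefore cross $y^*$ infinitely often in both directions.

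It follows that both $(y^*,x^\pm)$ are limit points, so $\mu^\pm\ne0$. By (5.4), $d_y^{(k)}=-\alpha_k\operatorname{sgn}\mu^{\text{label}}$ for large $k$. Steps occur in both directions, so $\mu^+<0<\mu^-$. A late matched iterate would thus move away from $y^*$ and stay matched forever, which is impossible.

Hence no late iterate is matched, and every late accepted step crosses $y^*$. This gives $u_k<1$ at accepted steps. It also gives $u_k<1$ at the rejected steps before them, where the step bound is larger. The possible transitions are

$$\begin{aligned}&u_{k+1}=\gamma u_k\ \text{ or }\ \gamma(1-u_k)&&\text{if }\alpha_{k+1}=\alpha_k/\gamma,\\&u_{k+1}=1-u_k&&\text{if }\alpha_{k+1}=\alpha_k,\\&u_{k+1}=(1-u_k)/\gamma&&\text{if }\alpha_{k+1}=\gamma\alpha_k.\end{aligned}$$

For $u\in[0,1]\setminus\mathcal C$, let $D(u)\ge0$ be the largest $j$ with $u\in\mathcal C_j$. By symmetry, $D(1-u)=D(u)$. Since $\gamma>2$, the two pieces of $\mathcal C_1$ are disjoint, so $D(u/\gamma)=D(u)+1$.

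If some late $u_k$ were outside $\mathcal C$, then $D(u_k)-\log_\gamma\alpha_k$ would be constant from that point on. This contradicts $\alpha_k\to0$. ∎

**Corollary 5.4** Consider the problem

$$\min\{F(y,x):\ a\le y\le b,\ x\in X\},$$

where $y$ is a scalar, $X$ is a polytope, and $F$ is affine in $x$. Suppose that every $y$ at which $L(y)$ has several solutions is a regular switch, that $y^{(1)}$ is not one, and that each step is a vertex of the feasible set of (3.1).

(i) If $\gamma>2$, the values of $\alpha_1$ for which a run fails form a set of measure zero.

(ii) If $1<\gamma\le2$, this is false. For $\min\{xy:|x|,|y|\le1\}$ with $x^{(1)}=1$ and $0<y^{(1)}\le1/4$, the run fails for almost every $\alpha_1\in(y^{(1)},1)$.

**Proof**

(i) Regular switches are isolated, so they are countable, and they lie in $(a,b)$. Each step in $y$ has length $\alpha_k$ or ends at $a$ or $b$. Thus $\alpha_k=\gamma^j\alpha_1$ and $y^{(k)}=y_0+\theta\alpha_1$, where $j$ is an integer, $y_0\in\{y^{(1)},a,b\}$, and $\theta$ belongs to a fixed countable set. By Proposition 5.1 and Theorem 5.3, failure requires one of countably many relations

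$$|(y_0-y^*)/\alpha_1+\theta|\in\gamma^j\mathcal C .$$

Since $y_0\ne y^*$, each relation confines $\alpha_1$ to a null set.

(ii) The only tie is the regular switch $y=0$. Suppose $x=\operatorname{sgn}y$, $\alpha\le1$ and $u=|y|/\alpha\in(0,1)$. The trial point is $(y-x\alpha,-x)$, and $\sigma=(2u-1)/(2u+1)$.

If $u\le1/2$, the step is rejected and $u$ becomes $\gamma u\le1$. If $u>1/2$, the step is accepted, the sign property persists, and $|y|$ decreases. The new $u$ is then at most $\gamma(1-u)<1$, and the new step bound is less than $4|y|\le1$.

The value $u=1$ can occur only if $\gamma=2$ and $y^{(1)}/\alpha_1$ is dyadic. In every other case the pattern continues forever. All limit points then satisfy $|x|=1$ and $xy\ge0$, and no such point is stationary. ∎

With two bounded variables, no choice of parameters prevents failure. The next theorem also covers the stricter rule that accepts a step only if $\sigma_k>\rho_0$. The algorithm of §3 has $\rho_0=0$.

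**Theorem 5.5** Fix $0\le\rho_0<\rho_1<\rho_2<1$, $\gamma>1$ and $\omega>0$. There is a bilinear problem with $n=m=2$ and one nonlinear constraint for which the run fails on a nonempty open set of pairs $(z^{(1)},\alpha_1)$. It fails on the same set for every conditionally linear problem whose functions are sufficiently close in $C^2$ on the same box $\Omega'$.

**Proof**

Put $\tau=1/(2\gamma)$, $b=\gamma-1/4$, and

$$H(y)=\tfrac12(1+b)y_1+\tfrac12(1-b)y_2 .$$

Choose $\eta>0$ with $4\eta<\rho_1-\rho_0$ and $4\eta\gamma<1-\rho_2$. Define $C>0$ by

$$2\eta+4\omega C=(1-\rho_0)(1+\eta+2\eta\tau).$$

The exempt variables are the scalars $x$ and $t$, and the problem is

$$\begin{aligned}\min\ &F=y_2+\eta xH(y)\\ \text{s.t. }&G=t-Cx(y_1+y_2)=0,\\&\|y\|\le1,\quad|x|\le1,\quad|t|\le4C+1.\end{aligned}$$

For $\alpha\le1$, the subproblem chooses $t$ to satisfy the linearized equation. We check below that the bounds on $y$ stay inactive.

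Suppose that $x=1$, $G=0$ and $u\triangleq H(y)/\alpha\in I\triangleq[\tau/4,3/4]$. The step changes $x$ to $-1$ and has $d_y=-\alpha(1,1)$, so $H$ decreases by $\alpha$. We have

$$\Delta R=(1+\eta+2\eta u)\alpha,\qquad\Delta R-\Delta P=(2\eta+4\omega C)\alpha,$$

and therefore

$$\sigma=\rho_0+(1-\rho_0)\frac{2\eta(u-\tau)}{1+\eta+2\eta u}<\rho_0+2\eta<\rho_1.\tag{5.5}$$

The step bound becomes $\alpha'=\alpha/\gamma$. If $u\le\tau$, the step is rejected, and $u$ becomes $\gamma u\le1/2$.

If $u>\tau$, the step is accepted, and now $H=(u-1)\alpha<0$. The next step returns $x$ to $1$ and has $d_y=\alpha'(1,-1)$, so $H$ increases by $b\alpha'$. For this step,

$$E_G=0,\qquad E_F=2\eta b\alpha',\qquad\Delta R\ge\alpha'.$$

Hence $\sigma\ge1-2\eta\gamma>\rho_2$. After the pair of steps, we again have $x=1$, $G=0$ and step bound $\alpha$, while $u$ has become $u-\tau/2>\tau/2$.

Thus $u$ stays in $I$. Each pair lowers $u$ by at least $\tau/4$, so at most $6\gamma$ pairs separate successive rejections. Consequently $\sum_k\alpha_k\le K_\gamma\alpha_1$, with $K_\gamma\ge1$ depending only on $\gamma$. If $\|y^{(1)}\|<1/2$ and $\alpha_1<1/(2K_\gamma)$, the bounds on $y$ and $t$ are inactive at all trial points and limit points. At any limit point, we can decrease $R$ by decreasing $y_2$ and adjusting $t$ to keep the linearized $G$ unchanged. So the run fails.

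Now perturb $F$ and $G$ by at most $\delta^2$ in $C^2$, keeping them affine in $(x,t)$. Put $\lambda(y)=-F_t/G_t=O(\delta^2)$. Since $|\lambda|<\omega$, the subproblem still satisfies the linearized equation. Eliminating $t$ leaves the linearization of $F+\lambda G$, with $\lambda$ held fixed. Redefine

$$H=(F_x+\lambda G_x)/\eta .$$

This function depends only on $y$, it is within $O(\delta^2)$ of the former $H$ in $C^1$, and its sign determines the new $x$. Replace the induction hypothesis by

$$x\ge1-\delta,\qquad|G|\le\delta H,\qquad u=H/\alpha\in I.\tag{5.6}$$

For small $\delta$, the steps in $y$ and the new values of $x$ are as before. Formula (5.5), the lower bound on the second ratio, and the changes of $u$ hold with errors $O(\delta)$, uniformly in $\alpha$.

A rejection therefore requires $u\le\tau+O(\delta)$. It raises $u$ to at most $1/2+O(\delta)$ and leaves $x$, $G$ and $H$ unchanged. An acceptance requires $u\ge\tau-O(\delta)$. The resulting pair lowers $u$ by $\tau/2+O(\delta)$ and ends with $x=1$ and

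$$|G|=|E_G|=O(\delta^2)\alpha\le\delta H .$$

So (5.6) persists when $\delta$ is small, and the run fails as before.

Fix such a $\delta$. For the original problem, (5.6) and the conditions on $y^{(1)}$ and $\alpha_1$ hold strictly on some closed ball of admissible pairs $(z^{(1)},\alpha_1)$. They hold on the same ball for all sufficiently close problems. ∎

## §6 A Convergent Modification

The failures in §5 come from the cross term in (2.2). We can charge the subproblem for the worst value of this term over the step box, in the manner of Soyster's robust linear programs [14]. Define

$$\Pi(z,d_x)\triangleq\|\nabla_yF(y,x+d_x)-\nabla_yF(z)\|_1+\sum_{i=1}^h\omega_i\|\nabla_yG_i(y,x+d_x)-\nabla_yG_i(z)\|_1 .$$

In a conditionally linear problem, each vector inside a norm is linear in $d_x$. Hence

$$\min\ R(z^{(k)},d)+\alpha_k\Pi(z^{(k)},d_x)\quad\text{s.t.}\quad\|d_y\|\le\alpha_k,\quad z^{(k)}+d\in\Omega'\tag{6.1}$$

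is again a linear program. It has no step bound on $x$ and needs no Lipschitz constant. When the functions have the form (1.2), $\Pi$ vanishes.

The **modified algorithm** uses (6.1) in step 2°. If $V_k$ is its optimal value, then step 3° uses

$$\Delta R_k\triangleq P(z^{(k)})-V_k+\alpha_k^2 .$$

Step 4° is unchanged. Since $\Delta R_k\ge\alpha_k^2>0$, the run is infinite. The added term forces the step bound down when the charge prevents any useful move.

**Theorem 6.1** For a conditionally linear problem with bounded $\Omega'$, the modified algorithm satisfies $\liminf\chi(z^{(k)})=0$, and it has a stationary limit point. If, in addition, $\nabla_yF$ and the $\nabla_yG_i$ are Lipschitz on bounded sets, then for $0<\varepsilon\le1$ it reaches $\chi(z^{(k)})\le\varepsilon$ within $O(\varepsilon^{-2})$ iterations.

**Proof**

By (2.1) and (2.2),

$$P(z^{(k)}+d^{(k)})\le V_k+r(\alpha_k),$$

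where $r(\alpha)=o(\alpha)$ does not depend on $k$. Under the Lipschitz assumption, $r(\alpha)=O(\alpha^2)$. Also, $\Pi(z,d_x)\le K\|d_x\|$ on $\Omega'$ for some $K$. For $\alpha_k\le1$, inserting the step of Proposition 2.1 into (6.1) gives the first of the estimates

$$\Delta R_k\ge\alpha_k\chi(z^{(k)})-K\alpha_k^2,\qquad\Delta R_k-\Delta P_k\le r(\alpha_k)+\alpha_k^2 .$$

For each $\varepsilon\in(0,1]$, there is therefore an $\bar\alpha>0$ such that $\sigma_k\ge\rho_1$ whenever $\chi(z^{(k)})>\varepsilon$ and $\alpha_k\le\bar\alpha$. In the Lipschitz case, $\bar\alpha$ can be taken proportional to $\varepsilon$.

The remaining count follows the usual pattern [9]. Suppose that $\chi(z^{(k)})>\varepsilon$ for $k_0\le k<k_1$. Then

$$\alpha_k\ge\beta\triangleq\min(\alpha_{k_0},\bar\alpha/\gamma)\qquad(k_0\le k\le k_1).$$

Each iteration with $\sigma_k\ge\rho_1$ lowers $P$ by at least $\rho_1\beta^2$. Between $k_0$ and $k_1$, there are thus at most

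$$N=\frac{P(z^{(k_0)})-\min_{\Omega'}P}{\rho_1\beta^2}$$

such iterations. Every other iteration divides the step bound by $\gamma$, so there are at most $N+\log_\gamma(\alpha_{k_0}/\beta)$ of those. Hence

$$k_1-k_0\le2N+\log_\gamma(\alpha_{k_0}/\beta).$$

Since $k_0$ and $\varepsilon$ are arbitrary, $\liminf\chi(z^{(k)})=0$. Compactness and Proposition 2.1 then give a stationary limit point. Taking $k_0=1$ gives the iteration bound. ∎
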